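\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CC}{\mathbb{C}}

\title{Recoverability Landscape of Markov Random Fields\\ under Arbitrarily Correlated Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider structure learning for Markov random fields (MRFs) on $n$ variables with $k$ symbols when an unknown set of coordinates of each sample is replaced by uniformly random symbols. The corrupted set may have any distribution, so the noise has exponentially many unknown parameters and creates dependence of its own. For $k=2$, such noise can hide the graph completely. We prove that for every $k\geq3$ the graph is recoverable: for any graph, any clique potentials and almost every external field, every model that explains the observations contains all the true edges. More generally, under correlated noise that respects a transitive group of relabelings of the symbols, generic graphs are recoverable if and only if the group action is not regular. For bounded degree and randomly perturbed fields, we recover the exact graph in polynomial time. For fixed degree, nonsingular edges and large $k$, the sample complexity is $n^{\Theta(1/k)}$. For trees no perturbation is needed, and $O(\log n)$ samples determine the structure up to leaf clusters.
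\end{abstract}

\section{Introduction}
The graph of a Markov random field records which variables interact directly. It can be learned efficiently from clean samples, but observation errors destroy the conditional independences that define it. When the error rates are unknown, it is unclear whether the graph is determined by the data at all.

Katiyar, Basu, Shah and Caramanis \cite{source} studied this question for trees in which every node passes through its own $k$-ary symmetric channel. They found that the support size matters. For $k=2$ a leaf cannot be distinguished from its parent. For $k\geq3$ it sometimes can, because the error probability needed to exchange the two must solve an overdetermined system of quadratic equations.

That work, like the rest of its line, assumes that errors at different nodes are independent. In practice, sensors that share a power supply fail together, and a distracted respondent answers a run of questions at random. Independence nevertheless looks indispensable. The learner is searching for dependence between variables, and correlated errors supply dependence that has nothing to do with the model.

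We show that independence is needed for binary variables, but not for larger alphabets. The effect observed in \cite{source} at the leaves of a tree is strong enough to remove both the tree assumption and every restriction on how errors are correlated. Symmetric noise multiplies the pure interaction among any set $A$ of variables by one unknown number. That interaction is a vector of dimension $(k-1)^{|A|}$. For $k=2$ nothing is left of it but possibly a sign. For $k\geq3$ its direction survives, and we prove that these directions determine the graph.

The results are as follows.
\begin{enumerate}
\item \textbf{Identifiability Characterization:} For $k\geq3$, any MRF and almost every external field, the true graph is the unique minimal graph that explains the noisy distribution (\textit{Theorem \ref{th:main}}). We also determine exactly which transitive symmetry groups of the noise make generic recovery possible (\textit{Theorem \ref{th:group}}).
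\item \textbf{Algorithm:} We give tests for conditional independence that do not know the noise (\textit{Section \ref{sec:algo}}). The corrupted entries may be chosen by an adversary who knows the model but not the samples, provided every small set of variables is jointly intact in a constant fraction of the samples.
\item \textbf{Sample Complexity Analysis:} Under a random perturbation of the fields, any bounded-degree MRF with $k\geq3$ is recovered exactly in polynomial time (\textit{Theorem \ref{th:ub}}). For large $k$ and nonsingular edges, $n^{\Theta(1/k)}$ samples are sufficient and necessary (\textit{Theorems \ref{th:large} and \ref{th:lb}}). Trees are recovered up to leaf clusters from $O(\log n)$ samples in the worst case (\textit{Theorem \ref{th:tree}}).
\end{enumerate}

\section{Related Work}
\textbf{Clean Samples, Weak Noise and Known Noise:} Trees are learned by the Chow--Liu algorithm \cite{chowliu}, and bounded-degree MRFs by the algorithms of \cite{bms,bresler,km,hkm}. Bresler, Mossel and Sly \cite{bms} observe that their algorithm tolerates dependent errors that are small compared with the interactions. They also give a binary example that is unidentifiable for generic parameters under larger noise. Goel, Kane and Klivans \cite{gkk} learn Ising models under independent flips with known rates. Our noise may be large, dependent and unknown at the same time.

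\noindent\textbf{Unknown Independent Noise:} Gaussian and Ising trees can be recovered up to leaf clusters \cite{khc,ksc,sga}, as can trees on larger alphabets \cite{cgz,source}. The closest work to ours is \cite{source}, which also decides when a leaf cluster can be resolved. For Gaussian models with cycles, Zahin et al.\ \cite{zahin} recover the arrangement of the biconnected blocks, but not the edges inside them. We know of no published result that recovers an MRF, even a tree, under large unknown noise with unrestricted dependence. Contamination of individual cells with dependent patterns is a standard model in robust statistics \cite{alqallaf}.

\noindent\textbf{Techniques:} From \cite{source} we take the idea of asking whether some value of the noise parameters restores a conditional independence. Our search over separators follows \cite{bms}. Perturbing only the external fields follows \cite{kst,ck}. The decomposition \eqref{eq:spectral} is the Efron--Stein decomposition \cite{es}, and symmetrized quantum noise has the same form \cite{emerson}. In one-dimensional deconvolution, Delaigle and Hall \cite{dh} similarly exploit that symmetric errors preserve the phase of a characteristic function. For trees we adapt the flattening test of phylogenetics \cite{eriksson} and the quartet closure rules used in \cite{essw}.

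\section{Problem Setup}
Let $\mathbf X=(X_1,\dots,X_n)$ have distribution $P$ on $[k]^n$. Its graph $G(P)$ joins $u$ and $v$ when $X_u$ and $X_v$ are dependent given all other variables. For positive $P$, this is the minimal graph on which $P$ is an MRF. We write $\partial u$ for the neighbors of $u$, and $P_U$ for the marginal on $U\subseteq[n]$.

The main example of noise is
\begin{equation}\label{eq:mask}
X_i'=\begin{cases}X_i,& i\notin R,\\ Y_i,& i\in R,\end{cases}
\end{equation}
where the \emph{mask} $R\subseteq[n]$ has an arbitrary distribution, $\mathbf Y$ is uniform on $[k]^n$, and $\mathbf X,\mathbf Y,R$ are independent. Only $\mathbf X'$ is observed. The model of \cite{source} is the case where the events $\{i\in R\}$ are independent. We allow a somewhat larger class.

\begin{definition}
A real matrix $S$ indexed by $[k]^U$ is \textbf{label-symmetric} if $S(x',x)$ depends only on the set $\{i:x_i'\neq x_i\}$. A \textbf{symmetric channel} is a label-symmetric matrix of conditional probabilities $T(x',x)=\Pr(\mathbf X'=x'\mid\mathbf X=x)$.
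\end{definition}
These are exactly the channels that are unchanged when the symbols of any one coordinate are relabeled. The observed distribution is $P'=TP$.

\paragraph{Spectral and Matrix Notation:} Let $O$ be the $k\times k$ all-ones matrix, $\Pi=O/k$ and $J=I-\Pi$. For $A\subseteq U$, let $E_A$ be the tensor product with factor $J$ on $A$ and factor $\Pi$ on $U\setminus A$. These are mutually orthogonal projections that sum to the identity. The label-symmetric matrices form the space $\operatorname{span}\{I,O\}^{\otimes U}$, so they are exactly the matrices
\begin{equation}\label{eq:spectral}
S=\sum_{A\subseteq U}\theta_A(S)E_A,\qquad\text{and}\qquad \|S\|=\max_A|\theta_A(S)|.
\end{equation}
For \eqref{eq:mask} we have $\theta_A(T)=\Pr(R\cap A=\emptyset)$. Summing out coordinates gives $(TP)_U=T_UP_U$, where $T_U=\sum_{A\subseteq U}\theta_A(T)E_A$.

Let $u,v$ be distinct nodes outside a set $K$, and let $U=K\cup\{u,v\}$. For $f:[k]^U\to\mathbb R$ and $x\in[k]^K$, the \emph{slice} $f[x]$ is the $k\times k$ matrix $(f(a,b,x))_{a,b}$, with rows indexed by $u$ and columns by $v$. Thus $X_u\perp X_v\mid X_K$ if and only if every slice of $P_U$ has rank at most one. The $j$th largest singular value of a matrix is denoted by $\sigma_j$.

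\paragraph{External Fields:} Given a base distribution $P_0$ and positive numbers $\lambda_i(a)$, put
\[
P_\lambda(x)\ \propto\ P_0(x)\prod_{i=1}^n\lambda_i(x_i).
\]
This changes only the single-node potentials, so $G(P_\lambda)=G(P_0)$. In the \emph{smoothed model}, the $\lambda_i(a)$ are independent and uniform on $[1,1+\rho]$ for a fixed $0<\rho\leq1$. They are drawn once, and the clean samples come from $P=P_\lambda$.

\paragraph{Samples:} We observe $N$ independent noisy samples. The $j$th may pass through its own symmetric channel $T_j$. The channels may depend on $P$ but not on the samples, and $T$ denotes their average. The following assumptions are used only in the finite sample results.

\begin{assumption}\label{as:pos}
The graph $G(P_0)$ has maximum degree at most $d$, where $d\geq1$. Also $P_0$ is positive, and $P_0(x_i\mid x_{[n]\setminus i})\geq p>0$ for all $i$ and $x$.
\end{assumption}
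\begin{assumption}\label{as:edge}
For adjacent $u,v$ and a configuration $y$ of the other nodes, let $P^y_{u|v}$ be the matrix with entries $P_0(X_u=a\mid X_v=b,y)$. Then $\sigma_2(P^y_{u|v})\geq\alpha>0$ for some $y$.
\end{assumption}
\begin{assumption}\label{as:noise}
$|\theta_A(T)|\geq\gamma>0$ whenever $|A|\leq2d+1$.
\end{assumption}
The first two are the usual conditions for learning from clean samples. For a fixed mask on the $N\times n$ data matrix, the third says that any $2d+1$ columns are simultaneously intact in a $\gamma$ fraction of the rows.

\section{Identifiability Results}
We first build a test for conditional independence that is insensitive to the noise. We then show that it is correct for almost every field, and determine how much symmetry is needed.

\subsection{A test for one conditional independence}
Fix $U=K\cup\{u,v\}$. For a label-symmetric $T$ on $U$, let $T^{uv}=\sum_{A\subseteq K}\theta_{A\cup\{u,v\}}(T)E_A$, acting on the coordinates in $K$ only. Since $J\Pi=0$,
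\begin{equation}\label{eq:center}
J\,(Tf)[x]\,J=J\,(T^{uv}f)[x]\,J.
\end{equation}
We ask whether some label-symmetric correction on $K$ gives all centered slices rank at most one. Define the \emph{residual}
\begin{equation}\label{eq:res}
\res(f)=\min_{\|S\|=1}\ \max_{x\in[k]^K}\ \sigma_2\big(J\,(Sf)[x]\,J\big),
\end{equation}
where $S$ ranges over label-symmetric matrices on $K$. The triple $(u,v,K)$ will be clear from the context.

\begin{lemma}\label{le:res}
Let $T$ be label-symmetric on $U$, with all $|\theta_A(T)|\geq\gamma>0$. Then:
\begin{enumerate}
\item[(i)] $|\res(f)-\res(g)|\leq\|f-g\|_2$;
\item[(ii)] $\res(Tf)\geq\gamma\res(f)$;
\item[(iii)] if every slice of $f$ has rank at most one, then $\res(Tf)=0$.
\end{enumerate}
\end{lemma}

So a true conditional independence always passes the test. The danger is that the $2^{|K|}$ parameters of $S$ manufacture a false one. The next lemma eliminates all of them at once.

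\begin{lemma}\label{le:resultant}
Let $k\geq3$, $r=2^{|K|}$ and $L=r2^r$. Fix $y\in[k]^K$ and symbols $a_1\neq a_2$, $b_1\neq b_2$. There is a polynomial $\cR$ in the entries of $f$, homogeneous of degree $L$, such that:
\begin{enumerate}
\item[(i)] $|\cR(f)|\leq C\res(f)$ whenever $\|f\|_2\leq1$, where $C$ depends only on $k$ and $|K|$;
\item[(ii)] if $f$ vanishes outside $\{a_1,a_2\}\times\{b_1,b_2\}\times\{y\}$, then $\cR(f)=\big(\det(f(a_i,b_j,y))_{i,j}\big)^{L/2}$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof Idea.} For $f$ as in (ii), each slice of $Sf$ is an entry of $S$ times $f[y]$, and every entry of $S$ occurs. Centering does not destroy the $2\times2$ block, because $u$ and $v$ each have an unused third symbol. We take $\cR$ to be the resultant of $r$ suitable minors, viewed as quadratic forms in $S$. Both lemmas are proved in Appendix \ref{ap:lemmas}.

\subsection{Extension to an arbitrary MRF}
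\begin{theorem}\label{th:main}
Let $k\geq3$ and let $P_0$ be any distribution on $[k]^n$. For every positive $\lambda$ outside the zero set of a nonzero polynomial, $P=P_\lambda$ has the following property. Suppose that
\[
TP=\tilde TQ,
\]
where $T,\tilde T$ are symmetric channels, $T$ is invertible, and $Q$ is any distribution. Then every statement $X_u\perp X_v\mid X_K$ that holds under $Q$ also holds under $P$. In particular,
\[
G(P)\subseteq G(Q).
\]
For a single statement, it suffices that $\theta_A(T)\neq0$ for $A\subseteq K\cup\{u,v\}$.
\end{theorem}
\noindent\textit{Proof Idea.} Setting suitable fields to zero turns any conditional dependence into the configuration of Lemma \ref{le:resultant}(ii). Hence $\cR$ is a nonzero polynomial in $\lambda$. See Appendix \ref{ap:main}.

\smallskip\noindent\textbf{Remarks:} (i) The exceptional set does not depend on the noise, and nothing is assumed about $Q$. (ii) Explanations with more edges cannot be excluded, since one can always take $Q=P'$ and $\tilde T=I$. If the fields of $Q$ also avoid their exceptional set and $\tilde T$ is invertible, then $G(P)=G(Q)$. (iii) For \eqref{eq:mask}, invertibility means only that $\Pr(R=\emptyset)>0$.

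\subsection{How much symmetry is needed}
Let $\Gamma$ be a transitive group of permutations of $[k]$. A channel is \emph{$\Gamma$-symmetric} if $T(gx',gx)=T(x',x)$ for all $g\in\Gamma^n$. Smaller groups allow more noise. The group is \emph{regular} if only its identity fixes a symbol. A pairwise MRF on $G$ is a distribution proportional to $\prod_i\lambda_i(x_i)\prod_{uv\in G}\psi_{uv}(x_u,x_v)$. Below, ``almost every'' refers to Lebesgue measure on the positive parameters $(\lambda,\psi)$.

\begin{theorem}\label{th:group}
Let $\Gamma$ be transitive on $[k]$.
\begin{enumerate}
\item[(i)] Suppose $\Gamma$ is not regular. For every graph $G$ and almost every pairwise MRF $P$ on $G$, the following holds. If $TP=\tilde TQ$ for a distribution $Q$ and invertible $\Gamma$-symmetric channels $T,\tilde T$, then $G\subseteq G(Q)$.
\item[(ii)] Suppose $\Gamma$ is regular. For any two graphs on $[n]$ and almost every pair $P,Q$ of pairwise MRFs on them, there are invertible $\Gamma$-symmetric channels with $TP=\tilde TQ$.
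\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{ap:group}. The full symmetric group on $k\geq2$ symbols is regular only for $k=2$, which explains the threshold at three. The theorem also covers additive noise $\mathbf X'=\mathbf X+\mathbf Z \bmod k$. If $\mathbf Z$ is unrestricted (the cyclic group), nothing can be recovered. If $k\geq3$ and the law of $\mathbf Z$ is invariant under changing the sign of any one coordinate (the dihedral group), then generic graphs are recoverable, however the magnitudes are correlated, as long as the channel is invertible.

\subsection{Examples}\label{sec:examples}
\paragraph{Masks when $k=2$:} The impossibility already occurs for \eqref{eq:mask}. Let $P,Q$ be ferromagnetic Ising models with positive fields, on any two graphs. Their moments $m_A=\mathbb E\prod_{i\in A}X_i$ are positive, by expanding the exponential in the density. Put $\theta_A=\epsilon^{|A|}m_A(Q)$ and $\tilde\theta_A=\epsilon^{|A|}m_A(P)$. For small $\epsilon$, the numbers
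\[
\Pr(R=[n]\setminus B)=\sum_{A\supseteq B}(-1)^{|A\setminus B|}\theta_A=\epsilon^{|B|}\big(m_B(Q)+O(\epsilon)\big)
\]
define a mask with eigenvalues $\theta_A$, and the same holds for $\tilde\theta$. The two noisy distributions have the same moments, so they coincide.

\paragraph{Exceptional fields exist:} Let $k\geq3$ and let $s>0$ solve $s^3=3ks+k^2$. Consider the path $u-w-v$ with both edge potentials equal to $O+sI$ and no fields. Corrupt only $w$, with probability $k/(k+s)$. The observed distribution is proportional to
\[
\sum_{c\in[k]}\ \prod_{i\in\{u,v,w\}}\big(1+s\mathbf 1\{x_i=c\}\big).
\]
Put $h=k+3s$. The sum equals $h$, $h+s^2$ or $h+3s^2+s^3$ when zero, one or three pairs of symbols agree. The equation for $s$ says that the last value is $h(1+s^2/h)^3$. So the noisy path equals a noiseless triangle with edge potentials $O+(s^2/h)I$. This is the classical star--triangle relation of the Potts model \cite{wu}. It shows that the exceptional set in Theorem \ref{th:main} cannot be removed.

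\paragraph{Bayesian networks:} The same test applies to directed models.
\begin{corollary}
Let $k\geq3$. For every directed acyclic graph and almost every choice of conditional probability tables, the Markov equivalence class can be read off from $TP$, for every invertible symmetric channel $T$ and without knowing $T$.
\end{corollary}
\begin{proof}
Say that $K$ \emph{passes} for $u,v$ if $\res(P'_U)=0$. Suppose that $u,v$ are adjacent, or have a common neighbor $w\notin K$ that is not a collider on $u-w-v$. There are tables that make the nodes of this edge or path equal and uniform on two symbols, and all other nodes constant. By Lemma \ref{le:resultant}(ii), $\cR(P_U)$ is a nonzero polynomial in the free entries of the tables. By Lemmas \ref{le:resultant}(i) and \ref{le:res}(ii), $K$ fails for almost every choice of tables.

If $u,v$ are nonadjacent, the parent set of the later one in a topological order passes, by Lemma \ref{le:res}(iii). This set contains no common child. Hence $u,v$ are nonadjacent exactly when some set passes, and then a common neighbor is a collider exactly when some passing set omits it. These data determine the equivalence class \cite{vp}.
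\end{proof}

\section{Algorithm}\label{sec:algo}
\textbf{Key Idea:} Start from the complete graph, and delete a pair when some set of at most $d$ nodes gives it a small residual. We write $\hat P_U$ for the empirical marginal of the noisy samples.

\begin{algorithm}[ht]
\caption{Recover Graph Structure}\label{alg:main}
\textit{Input}: Noisy samples, degree bound $d$, threshold $t$
\begin{algorithmic}[1]
\State $Edges\gets$ all pairs $u<v$
\For{each pair $u<v$ and each $K\subseteq[n]\setminus\{u,v\}$ with $|K|\leq d$}
\State Compute $\res(\hat P_{K\cup\{u,v\}})$ to within $t/3$
\If{the computed value is at most $t$} remove $uv$ from $Edges$\EndIf
\EndFor
\State \Return $Edges$
\end{algorithmic}
\end{algorithm}

For a probability vector $f$, the objective in \eqref{eq:res} is $1$-Lipschitz in $(\theta_A(S))_A$ in the maximum norm. Line 3 can therefore be carried out on a grid of $O(1/t)^{2^d}$ points.

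\paragraph{Large alphabets:} Here the search over $S$ can be avoided. For $a\in[k-1]$ define
\[
\Delta_a(f)=\sum_{s\in\{0,1\}^K}(-1)^{|s|}f[a\mathbf 1+s],\qquad
\operatorname{gap}(f)=\max_a\sigma_{2^d+1}\big(J\Delta_a(f)J\big).
\]
Each coordinate is either centered or differenced, so only the term $E_U$ of \eqref{eq:spectral} contributes:
\begin{equation}\label{eq:gap}
\operatorname{gap}(Tf)=|\theta_U(T)|\operatorname{gap}(f).
\end{equation}
The procedure \textsc{DifferenceRank} deletes $uv$ if there is a set $K_0\subseteq[n]\setminus\{u,v\}$ with $|K_0|\leq d$ such that $\operatorname{gap}(\hat P_{K\cup\{u,v\}})\leq t$ for all $K_0\subseteq K\subseteq[n]\setminus\{u,v\}$ with $|K|\leq2d-1$.

\paragraph{Trees:} For four distinct nodes, arrange their joint distribution as a $k^2\times k^2$ matrix $F_{ij;lm}$, with rows $(x_i,x_j)$ and columns $(x_l,x_m)$. Put $M_{ij;lm}=(J\otimes J)F_{ij;lm}$, so that only the rows are centered. A \emph{split} $ij|lm$ is the statement that the tree paths from $i$ to $j$ and from $l$ to $m$ are vertex-disjoint. The procedure \textsc{CenteredQuartets} records $ij|lm$ when the empirical versions of both $M_{il;jm}$ and $M_{im;jl}$ have $\sigma_{k+1}>t$. It then closes the recorded set under the rules
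\begin{equation}\label{eq:rules}
ij|lm,\ ij|mw\ \Longrightarrow\ ij|lw,\qquad\qquad
ij|lm,\ jl|mw\ \Longrightarrow\ ij|mw,
\end{equation}
for five distinct nodes, and reads off the tree as described in Appendix \ref{ap:tree}.

\section{Sample Complexity Results}
Below, $C$ and $c$ denote positive constants that depend only on $k,d,p,\alpha,\rho$. The thresholds $t$ depend only on these parameters and on $n,\gamma,\delta$. In the smoothed model, probabilities are over both the fields and the samples.

\begin{theorem}[\textbf{Sample Complexity Upper Bound}]\label{th:ub}
Let $k\geq3$ and $\kappa=2^{d+2^d}+1$. In the smoothed model under Assumptions \ref{as:pos}--\ref{as:noise}, Algorithm \ref{alg:main} outputs $G(P)$ with probability at least $1-\delta$ if
\[
N\geq C\gamma^{-2}\big(n^{d+1}/\delta\big)^{2\kappa}\log(n/\delta).
\]
For fixed $k,d,p,\alpha,\rho$, its running time is polynomial in $N$, $n$, $1/\gamma$ and $1/\delta$.
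\end{theorem}

We call the edges \emph{nonsingular} if $\sigma_k(P^y_{u|v})\geq\alpha$ for all adjacent $u,v$ and all $y$. This is the analogue of the upper bound on information distances in \cite{source}.

\begin{theorem}[\textbf{Large Alphabets}]\label{th:large}
Suppose in addition that the edges are nonsingular and $k\geq2^d+5$. Then \textsc{DifferenceRank} outputs $G(P)$ with probability at least $1-\delta$, using $O(n^{2d+1})$ evaluations of $\operatorname{gap}$, if
\[
N\geq C\gamma^{-2}\big(n^{d+1}/\delta\big)^{2/(k-2^d-4)}\log(n/\delta).
\]
\end{theorem}

For a tree $G$, let $\mathcal T_G$ be the class of trees obtained by permuting nodes within leaf clusters, a leaf cluster being a node together with its adjacent leaves. Even under independent noise, this class is all that can be recovered in the worst case \cite{source}.

\begin{theorem}[\textbf{Trees}]\label{th:tree}
Let $k\geq3$ and let $P$ be Markov on a tree $G$ of any degree, with no perturbation. Suppose the joint probability matrix of every edge has all entries at least $p$ and $\sigma_k\geq\alpha$. Suppose also that $|\theta_A(T)|\geq\gamma$ for $|A|\leq4$. Then \textsc{CenteredQuartets} recovers $\mathcal T_G$ in polynomial time, with probability at least $1-\delta$, from
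\[
N=O\Big(\frac{\log(n/\delta)}{\gamma^2\alpha^4p^2}\Big)
\]
samples. The implied constant is absolute.
\end{theorem}

\begin{theorem}[\textbf{Sample Complexity Lower Bound}]\label{th:lb}
For all $k\geq3$, $d\geq2$ and $\rho\in(0,1]$ there are $p,\alpha,\gamma>0$ with the following property. Suppose an algorithm recovers $G(P)$ with probability at least $2/3$ in the smoothed model whenever Assumptions \ref{as:pos}--\ref{as:noise} hold. Then it needs
\[
N\geq c\,n^{2/(k-1)}
\]
samples for all large $n$. This remains true for pairwise models with nonsingular edges and independent noise.
\end{theorem}

The proofs are in Appendices \ref{ap:ub}--\ref{ap:lb}. For nonsingular edges, $d\geq2$ and $k\geq2^{d+1}+8$, the optimal exponent of $n$ thus lies between $2/(k-1)$ and $4(d+1)/k$. In particular, the logarithmic rate for trees does not extend to all graphs.

The exponent in Theorem \ref{th:ub} is doubly exponential in $d$, so that theorem establishes polynomial time only for fixed degree and is not a practical bound. We do not know the optimal exponent for small $k$. All our results concern the graph, and we do not claim to recover the potentials or the noise distribution.

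\appendix
\section{Proofs of Lemmas \ref{le:res} and \ref{le:resultant}}\label{ap:lemmas}
\begin{proof}[Proof of Lemma \ref{le:res}]
If $\|S\|=1$, then $\|J(Sf)[x]J\|\leq\|f\|_2$. Singular values are $1$-Lipschitz in the operator norm, which gives (i). Since $S$ acts only on $K$, Equation \eqref{eq:center} gives
\[
J(STf)[x]J=J(ST^{uv}f)[x]J.
\]
By \eqref{eq:spectral}, $ST^{uv}$ is label-symmetric and has norm at least $\gamma$. Normalizing it gives (ii). For (iii), take $S$ proportional to $(T^{uv})^{-1}$.
\end{proof}

We use the multivariate resultant \cite[Chapter 3, Theorems 2.3 and 3.1]{clo}. For $r$ quadratic forms $g_1,\dots,g_r$ in $r$ variables, $\Res(g_1,\dots,g_r)$ is an integer polynomial in their coefficients. It vanishes exactly when the forms have a common nonzero complex zero. It is homogeneous of degree $2^{r-1}$ in the coefficients of each form, and $\Res(\tau_1^2,\dots,\tau_r^2)=1$.

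\begin{proof}[Proof of Lemma \ref{le:resultant}]
Since $k\geq3$, we can choose $a_3\notin\{a_1,a_2\}$ and $b_3\notin\{b_1,b_2\}$. For $i=1,2$ put $\xi_i=e_{a_i}-e_{a_3}$ and $\eta_i=e_{b_i}-e_{b_3}$. These vectors are fixed by $J$.

For $\tau=(\tau_D)_{D\subseteq K}$, let $S_\tau$ be the label-symmetric matrix whose entry is $\tau_D$ on pairs that differ exactly on $D$. For each $D$, choose $x^D$ that differs from $y$ exactly on $D$, and define
\[
g_D(\tau)=\det\big(\xi_i^\top(S_\tau f)[x^D]\,\eta_j\big)_{i,j=1,2},\qquad
\cR(f)=\Res(g_D:D\subseteq K).
\]
These are $r$ quadratic forms in $r$ variables, with coefficients quadratic in $f$. So $\cR$ is homogeneous of degree $2r2^{r-1}=L$.

For $f$ as in (ii), we have $(S_\tau f)[x^D]=\tau_Df[y]$ and $\xi_i^\top f[y]\eta_j=f(a_i,b_j,y)$. Hence $g_D=\tau_D^2\det(f(a_i,b_j,y))$, and (ii) follows.

For (i), let $S_{\tau^*}$ attain the minimum in \eqref{eq:res}. All centered slices of $S_{\tau^*}f$ have $\sigma_1\leq1$ and $\sigma_2\leq\res(f)$. Therefore $|g_D(\tau^*)|\leq C\res(f)$ for every $D$. Since $\|S_{\tau^*}\|=1$, some $B\subseteq K$ has $|\tau^*_B|\geq k^{-|K|}$. The forms
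\[
g_D(\tau)-g_D(\tau^*)\,(\tau_B/\tau_B^*)^2
\]
all vanish at $\tau^*$, so their resultant is zero. Their coefficients are within $C\res(f)$ of those of the $g_D$, and all coefficients are bounded in terms of $k$ and $|K|$. A polynomial is Lipschitz on bounded sets, which proves (i).
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{ap:main}
There are finitely many triples $(u,v,K)$, so it suffices to find one polynomial for each. Let $f_\lambda$ be the marginal on $U=K\cup\{u,v\}$ of the unnormalized function $P_0(x)\prod_i\lambda_i(x_i)$. Its entries are polynomials in $\lambda$, which we may evaluate at points with zero coordinates.

Choose $z$ with $P_0(z)>0$. At $\lambda_i=e_{z_i}$, the function $f_\lambda$ is a positive multiple of a point mass. Every $E_A$ maps a point mass to a nonzero vector, since $Je_a\neq0$ and $\Pi e_a\neq0$. Thus $\|E_Af_\lambda\|_2^2$ is a nonzero polynomial for each $A\subseteq U$.

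If $X_u\perp X_v\mid X_K$ holds under every $P_\lambda$, there is nothing to prove. Otherwise, for some $\lambda^0$ and $y$, the slice $f_{\lambda^0}[y]$ has a nonzero minor on rows $a_1,a_2$ and columns $b_1,b_2$. Let $\cR$ be the corresponding polynomial of Lemma \ref{le:resultant}. In $\lambda^0$, set to zero the entries of $\lambda_u$ outside $\{a_1,a_2\}$, those of $\lambda_v$ outside $\{b_1,b_2\}$, and those of $\lambda_i$ outside $\{y_i\}$ for $i\in K$. This keeps the $2\times2$ block and makes every other entry of $f_\lambda$ zero. By Lemma \ref{le:resultant}(ii), $\cR(f_\lambda)$ is a nonzero polynomial.

Now let $\lambda$ be positive with
\[
\cR(f_\lambda)\prod_{A\subseteq U}\|E_Af_\lambda\|_2^2\neq0,
\]
and suppose $TP=\tilde TQ$ with $\theta_A(T)\neq0$ for $A\subseteq U$. Then
\[
\theta_A(\tilde T)E_AQ_U=\theta_A(T)E_AP_U\neq0,
\]
so $\tilde T_U$ is invertible. If $X_u\perp X_v\mid X_K$ held under $Q$, Lemma \ref{le:res}(iii) would give $\res(T_UP_U)=\res(\tilde T_UQ_U)=0$. Lemma \ref{le:res}(ii) would give $\res(P_U)=0$, and Lemma \ref{le:resultant}(i) would give $\cR(P_U)=0$. Since $\cR$ is homogeneous, this contradicts the choice of $\lambda$.

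Taking $K=[n]\setminus\{u,v\}$ gives $G(P)\subseteq G(Q)$.\qed

\section{Proof of Theorem \ref{th:group}}\label{ap:group}
\paragraph{Non-regular groups:} Let $H\neq\{1\}$ be the stabilizer of a symbol. It acts nontrivially on the permutation representation $\CC^k$, and hence on some irreducible $\Gamma$-constituent $V$. By Frobenius reciprocity,
\[
1\leq m:=\dim\operatorname{Hom}_\Gamma(\CC^k,V)=\dim V^H<\dim V.
\]
Let $\pi_0,\dots,\pi_{m-1}$ be a basis of $\operatorname{Hom}_\Gamma(\CC^k,V)$. Together they map $\CC^k$ onto $V^m$, by the isotypic decomposition. Choose linearly independent $z_0,\dots,z_m\in V$, and choose $f_0,f_1\in\CC^k$ with $\pi_if_0=z_i$ and $\pi_if_1=z_{i+1}$ for all $i$.

Fix an edge $uv$ of $G$ and let $K=[n]\setminus\{u,v\}$. Let $\mathcal H$ be the space of $\Gamma^n$-equivariant linear maps from $\CC^{[k]^n}$ to $V\otimes V\otimes\CC^{[k]^K}$. Each $\Phi\in\mathcal H$ has the form
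\[
\Phi=\sum_{i,j}\pi_i\otimes\pi_j\otimes S_{ij},
\]
where the $S_{ij}$ commute with $\Gamma^K$. For complex parameters $(\lambda,\psi)$, let $f$ be the unnormalized product of the potentials. Call the parameters \emph{bad} if some nonzero $\Phi\in\mathcal H$ makes every slice $(\Phi f)[x]\in V\otimes V$ have rank at most one.

Suppose $TP=\tilde TQ$ and $uv\notin G(Q)$. Then the parameters of $P$ are bad, as witnessed by $\Phi=(\pi_0\otimes\pi_0\otimes I)\tilde T^{-1}T$.

The rank conditions are polynomial in the parameters and homogeneous in $\Phi$. The main theorem of elimination theory \cite[\S2C]{mumford} says that the parameter values at which such a system has a nonzero solution form an algebraic set. It therefore suffices to find one complex parameter value that is not bad. The bad positive parameters then have measure zero, and we can take the union over edges.

Take $\psi_{uv}=f_0f_0^\top+f_1f_1^\top$, take $\lambda_i=e_1$ for $i\in K$, and let all other potentials be identically one. Let $\Phi\neq0$, and put $c_{ij}(x)=S_{ij}(x,\mathbf 1)$. Since $\Gamma^K$ is transitive on $[k]^K$, each $S_{ij}$ is determined by this one column. So for some $x$ the $c_{ij}(x)$ are not all zero. For this $x$,
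\[
(\Phi f)[x]=\sum_{i,j}c_{ij}(x)\,(z_i\otimes z_j+z_{i+1}\otimes z_{j+1}).
\]
This is the coefficient matrix of the nonzero polynomial $(1+st)\sum_{i,j}c_{ij}(x)s^it^j$. If the matrix had rank one, the polynomial would equal $a(s)b(t)$. That is impossible, because the irreducible factor $1+st$ involves both variables. So these parameters are not bad, which proves (i).

\paragraph{Regular groups:} Identify $[k]$ with $\Gamma$ acting by left multiplication. Convolution on the right by a distribution on $\Gamma^n$ is a $\Gamma$-symmetric channel. Almost every $P$ is invertible in the group algebra $\mathbb R[\Gamma^n]$. Indeed, for unnormalized $P$ the determinant of convolution is a polynomial in the parameters, and it is nonzero at a point mass.

Let $\upsilon$ be the uniform distribution and $\iota$ the point mass at the identity. The entries of $P^{-1}$ sum to one. So for small $\epsilon>0$, both $Z=(1-\epsilon)\upsilon+\epsilon P^{-1}$ and $\tilde Z=(1-\epsilon)\upsilon+\epsilon Q^{-1}$ are distributions, and
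\[
P*Z=(1-\epsilon)\upsilon+\epsilon\iota=Q*\tilde Z.
\]
The middle term has inverse $\upsilon+\epsilon^{-1}(\iota-\upsilon)$. Hence $Z$ and $\tilde Z$ are invertible, which proves (ii).\qed

\section{Sample Complexity Upper Bounds}\label{ap:ub}
\subsection{Preliminaries}
\paragraph{Estimating marginals:} The samples are independent, so $\mathbb E\|\hat P_U-P'_U\|_2^2\leq1/N$. Changing one sample moves $\hat P_U$ by at most $\sqrt2/N$. McDiarmid's inequality gives
\begin{equation}\label{eq:conc}
\Pr\big(\|\hat P_U-P'_U\|_2>N^{-1/2}+s\big)\leq e^{-Ns^2}.
\end{equation}
By a union bound, $O(\ell s^{-2}\log(n/\delta))$ samples estimate all marginals on at most $\ell$ nodes to within $s$, with probability at least $1-\delta/2$.

\paragraph{Small values of polynomials:} We need a standard estimate of Remez type.
\begin{lemma}\label{le:small}
Let $h$ be a real polynomial in $M$ variables, of degree at most $L\geq1$ in each. Let $z^*\in[0,2]^M$ with $h(z^*)\neq0$, and let $z$ be uniform on $[1,1+\rho]^M$. Then for all $s>0$,
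\[
\Pr\big(|h(z)|\leq s|h(z^*)|\big)\leq C(L,M,\rho)\,s^{1/(L+1)}.
\]
\end{lemma}
\begin{proof}
Let $M=1$, and suppose the subset of $[1,1+\rho]$ in question has length $\omega>0$. It contains $L+1$ points at mutual distances at least $\omega/(L+1)$. Lagrange interpolation at these points, evaluated at $z^*$, gives $1\leq(L+1)s\,(2(L+1)/\omega)^L$. Thus $\omega\leq C(L)s^{1/L}$. Integrating this tail bound with $\beta=1/(L+1)$ gives
\[
\mathbb E|h(z)|^{-\beta}\leq C(L,\rho)\,|h(z^*)|^{-\beta}.
\]
This also holds when $h(z^*)=0$, the right side being infinite. For general $M$, apply it to one coordinate at a time, and finish with Markov's inequality.
\end{proof}

\paragraph{Localizing the fields:} Let $uv$ be an edge, and let $W\supseteq\{u\}\cup\partial u$ have at most $2d+1$ nodes. Condition on the fields outside $W$. Let $\mu$ be the marginal on $W$ of the model in which only those fields are applied. Then
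\begin{equation}\label{eq:local}
P_W(x)=Z^{-1}\mu(x)\prod_{i\in W}\lambda_i(x_i),\qquad1\leq Z\leq2^{|W|}.
\end{equation}
Fields outside $W$ do not change the conditional law of a node of $W$ given all other nodes. Hence $\mu\geq p^{|W|}$ pointwise. Since $\partial u\subseteq W$, the matrix $P^y_{u|v}$ depends only on the coordinates of $y$ in $W$. For $y\in[k]^{W\setminus\{u,v\}}$ we have $\mu[y]=P^y_{u|v}\diag(\mu_{W\setminus u}(b,y))_b$, and therefore
\begin{equation}\label{eq:slice}
\sigma_j(\mu[y])\geq p^{|W|}\sigma_j(P^y_{u|v})\qquad\text{for all }j.
\end{equation}

\subsection{Proof of Theorem \ref{th:ub}}
Fix an edge $uv$ and a set $K\subseteq[n]\setminus\{u,v\}$ with $|K|\leq d$. Put $U=K\cup\{u,v\}$ and $W=U\cup\partial u$, and condition on the fields outside $W$.

By Assumption \ref{as:edge} and \eqref{eq:slice}, some slice $\mu[y]$ has $\sigma_2\geq c$. The squares of its $2\times2$ minors sum to $\sum_{i<j}\sigma_i^2\sigma_j^2$. So some minor, on rows $a_1,a_2$ and columns $b_1,b_2$, has absolute value at least $c$, after adjusting $c$. Take $\cR$ from Lemma \ref{le:resultant} for these symbols and for $y_K$. Define
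\[
h(\lambda_W)=\cR\Big(\big(\mu\textstyle\prod_{i\in W}\lambda_i\big)_U\Big).
\]
This polynomial has degree at most $L\leq\kappa-1$ in each of its $k|W|$ variables. Let $\lambda^*_u$ and $\lambda^*_v$ be the indicators of $\{a_1,a_2\}$ and $\{b_1,b_2\}$, and let $\lambda^*_i=e_{y_i}$ for the other $i\in W$. Lemma \ref{le:resultant}(ii) gives $|h(\lambda^*)|\geq c$. For the actual fields, \eqref{eq:local} and Lemma \ref{le:resultant}(i) give $|h(\lambda_W)|=Z^L|\cR(P_U)|\leq C\res(P_U)$. By Lemma \ref{le:small},
\[
\Pr\big(\res(P_U)\leq\epsilon\big)\leq C\epsilon^{1/\kappa}.
\]

There are at most $Cn^{d+1}$ choices of an edge and a set $K$. Take $\epsilon=(c\delta/n^{d+1})^\kappa$ and $t=\gamma\epsilon/2$. With probability at least $1-\delta/2$, all these residuals exceed $\epsilon$. This event does not involve the channels. On it, Lemma \ref{le:res}(ii) gives $\res(P'_U)\geq2t$ for every edge and every $K$.

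If $uv$ is not an edge, then $X_u\perp X_v\mid X_{\partial u}$. Lemma \ref{le:res}(iii) gives $\res(P'_U)=0$ for $K=\partial u$.

By \eqref{eq:conc}, the stated sample size makes all marginals on at most $d+2$ nodes accurate to $t/3$, with probability at least $1-\delta/2$. By Lemma \ref{le:res}(i), each computed residual is then within $2t/3$ of $\res(P'_U)$. So exactly the non-edges are removed. The running time follows from the grid bound in Section \ref{sec:algo}.\qed

\subsection{Proof of Theorem \ref{th:large}}
Put $r=2^d$.

\paragraph{Non-edges:} Take $K_0=\partial u$. For $K\supseteq K_0$, every column of $P_U[x]$ is a multiple of the vector $P(X_u=\cdot\mid x_{\partial u})$. The columns of $\Delta_a(P_U)$ therefore lie in the span of at most $r$ vectors, one for each $x_{\partial u}\in\{a,a+1\}^{\partial u}$. By \eqref{eq:gap}, $\operatorname{gap}(P'_U)=0$.

\paragraph{Edges:} Fix an edge $uv$ and a candidate $K_0$. Take $K=(K_0\cup\partial u)\setminus\{v\}$ and $W=U=K\cup\{u,v\}$, so that $|K|\leq2d-1$. Condition on the fields outside $W$. By \eqref{eq:local},
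\[
\Delta_a(P_U)=Z^{-1}\diag(\lambda_u)B_a\diag(\lambda_v),\qquad
B_a=\sum_{s\in\{0,1\}^K}(-1)^{|s|}\mu[a\mathbf 1+s]\prod_{i\in K}\lambda_i(a+s_i).
\]
Suppose $\operatorname{gap}(P_U)\leq\epsilon\leq1$. Centering on both sides changes a matrix by rank at most two, so $\sigma_{r+3}(B_a)\leq C\epsilon$. Also $\|B_a\|\leq C$. Hence
\begin{equation}\label{eq:det}
|\det B_a|\leq C\epsilon^{k-r-2}\qquad\text{for all }a\in[k-1].
\end{equation}

Reveal the fields on $K$ one symbol at a time. Given those of the symbols $1,\dots,a$, the determinant of $B_a$ is a polynomial in $(\lambda_i(a+1))_{i\in K}$, of degree at most $k$ in each variable. Its value at the origin is $\det\mu[a\mathbf 1]\prod_{i\in K}\lambda_i(a)^k$. By \eqref{eq:slice} and nonsingularity, this has absolute value at least $c$. By Lemma \ref{le:small}, the $a$th inequality in \eqref{eq:det} has conditional probability at most $C\epsilon^{(k-r-2)/(k+1)}$. The earlier inequalities are determined by the fields already revealed. Multiplying,
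\[
\Pr\big(\operatorname{gap}(P_U)\leq\epsilon\big)\leq C\epsilon^{(k-1)(k-r-2)/(k+1)}\leq C\epsilon^{k-r-4}.
\]

Take $\epsilon=(c\delta/n^{d+1})^{1/(k-r-4)}$ and $t=\gamma\epsilon/2$. By a union bound and \eqref{eq:gap}, with probability at least $1-\delta/2$ every edge and every $K_0$ admit a set $K$ with $\operatorname{gap}(P'_U)\geq2t$. The function $\operatorname{gap}$ is $2^d$-Lipschitz in the Euclidean norm. So estimating all marginals on at most $2d+1$ nodes to within $t/2^{d+1}$ makes every decision correct, and \eqref{eq:conc} gives the sample size.\qed

\section{Proof of Theorem \ref{th:tree}}\label{ap:tree}
Put $t=\gamma\alpha^2p/2$. By \eqref{eq:conc}, with probability at least $1-\delta$ all four-node marginals have error less than $t$. The same then holds for all singular values that the procedure computes. As in \eqref{eq:center}, the noise multiplies $M_{ij;lm}$ on the right by $T^{ij}$, whose singular values are at least $\gamma$.

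\paragraph{Recorded splits are true:} Suppose the paths $i$--$l$ and $j$--$m$ share no edge. Then $(X_i,X_l)\perp(X_j,X_m)\mid X_z$, where $z$ is the node of the first path nearest to the second. So $M_{il;jm}$ has rank at most $k$, with or without noise, and $ij|lm$ is not recorded.

Thus, if $ij|lm$ is recorded, some edge lies on both $i$--$l$ and $j$--$m$. It separates either $\{i,j\}$ from $\{l,m\}$, or $\{i,m\}$ from $\{j,l\}$. In the second case the paths $i$--$m$ and $j$--$l$ are disjoint, and the test of $M_{im;jl}$ would have failed. So $ij|lm$ is true.

\paragraph{Paths with three edges are recorded:} Let $i-j-l-m$ be a path in $G$. Write $P_{i|j}$ for the conditional probability matrix of $X_i$ given $X_j$, and let $D$ be the $k^2\times k^2$ diagonal matrix of the probabilities $P(x_j,x_l)$. Then
\[
F_{il;jm}=(P_{i|j}\otimes I)\,D\,(I\otimes P_{m|l})^\top,\qquad
F_{im;jl}=(P_{i|j}\otimes P_{m|l})\,D.
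\]
Both have least singular value at least $\alpha^2p$. The projection $J\otimes J$ has rank $(k-1)^2$, which is at least $k+1$ because $k\geq3$. Both noisy centered matrices therefore have $\sigma_{k+1}\geq2t$, and $ij|lm$ is recorded.

\paragraph{The closure is the set of all true splits:} The first rule in \eqref{eq:rules} is valid because the path $l$--$w$ lies in the union of $l$--$m$ and $m$--$w$. For the second, take an edge that separates $\{i,j\}$ from $\{l,m\}$. It lies on $j$--$l$ and hence not on $m$--$w$. So it also separates $\{i,j\}$ from $\{m,w\}$.

By repeated use of the first rule, a split between two disjoint paths follows from the splits between their edges. It remains to derive $ij|mw$ for disjoint edges $ij$ and $mw$, where $j$ and $m$ are their nearest endpoints. We use induction on the distance from $j$ to $m$. Distance one was treated above. Otherwise let $l\neq j$ be the neighbor of $m$ towards $j$. The induction hypothesis gives $ij|lm$. It also gives the split between $mw$ and each edge of $j$--$l$, and hence $jl|mw$. The second rule now gives $ij|mw$.

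\paragraph{Reading off the tree:} For a true split $ij|lm$, the set $\{i\}\cup\{w:iw|lm\}$ is the component of $i$ after the path $l$--$m$ is deleted. These sets are exactly the sides of the cuts made by edges between two non-leaf nodes. Group together the nodes that no such cut separates. Each group is a non-leaf node with its adjacent leaves. Two groups are adjacent exactly when a single one of the cuts separates them. This determines $G$ up to the choice of the center of each group, which is $\mathcal T_G$. There are $O(n^4)$ splits, so all steps take polynomial time.\qed

\section{Sample Complexity Lower Bound}\label{ap:lb}
\paragraph{Family of distributions:} Form $\lfloor n/3\rfloor$ disjoint triples $(u,w,v)$, and let any remaining nodes be isolated, uniform and noiseless. Independently for each triple, use a fair coin to choose the noisy path or the noiseless triangle of Section \ref{sec:examples}. Every resulting base model is pairwise, with nonsingular edges, degree at most two and independent noise. Assumptions \ref{as:pos}--\ref{as:noise} hold with $p,\alpha$ depending only on $k$, and with $\gamma=(s/(k+s))^{2d+1}$. Draw the fields and reveal them to the algorithm.

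\paragraph{KL divergence:} Fix a triple. The fields at $u$ and $v$ commute with the noise at $w$. So if $\lambda_w$ is constant, the two observed distributions are equal for all $\lambda_u,\lambda_v$.

For $\epsilon\leq\rho/2$, the event that $|\lambda_w(a)-\lambda_w(1)|\leq\epsilon$ for all $a$ has probability at least $(\epsilon/\rho)^{k-1}$. On this event, replacing $\lambda_w$ by a constant changes each clean probability by a factor $1+O(\epsilon)$, and hence each observed probability as well. The two observed distributions then have likelihood ratio $1+O(\epsilon)$. Their KL divergence is at most their $\chi^2$ divergence, which is $O(\epsilon^2)$.

\paragraph{Proof of Theorem \ref{th:lb}:} Suppose $N\leq c\epsilon^{-2}$. On the event above, Pinsker's inequality bounds the total variation distance between the two $N$-sample distributions by $1/2$. So any rule misjudges the type of the triple with probability at least $\frac14(\epsilon/\rho)^{k-1}$.

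The types, fields and samples of different triples are independent. Hence the best rule for guessing all the types treats each triple separately, and succeeds with probability at most
\[
\Big(1-\tfrac14(\epsilon/\rho)^{k-1}\Big)^{\lfloor n/3\rfloor}.
\]
For $\epsilon=\rho(24/n)^{1/(k-1)}$ this tends to $e^{-2}<2/3$. The graph determines all the types. So for large $n$, some model in the family defeats any algorithm that uses at most $c\,n^{2/(k-1)}$ samples.\qed

\end{document}
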